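# Limits on Maximizing the Correlation: Grothendieck's Inequality Is No Better in the Positive Orthant

Claude

*Autonomous unpublished manuscript*

**Abstract.** In MaxCorr one clusters a weighted signed graph so as to maximize agreements minus disagreements. For bipartite graphs, Katzelnick and Schwartz [APPROX 2020] obtained a 0.254-approximation with three clusters, and deduced a Grothendieck inequality for large domains. We ask how much these results can be improved. Our main theorem states that the best constant in their inequality, and in Grothendieck's original one, is the same for arbitrary unit vectors as for normalized indicator vectors of sets. Hence even complete positivity does not reduce the worst-case integrality gap. We deduce that no rounding of their relaxation guarantees more than $1/3$ of its value, and none with three clusters guarantees $0.331$. With two clusters the best guarantee is exactly $1/(2K_G+1)$, where $K_G$ is Grothendieck's constant. The first and last of these bounds have versions for every domain size. Under the Unique Games Conjecture, all of them are also hardness of approximation results.

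**Keywords and phrases** Correlation Clustering, Grothendieck's Inequality, Integrality Gaps, Complete Positivity

## 1 Introduction

Correlation Clustering, introduced by Bansal, Blum and Chawla [1], asks for a partition of a set of objects that respects pairwise judgments of similarity. The MaxCorr objective adds the weight of every judgment that is respected and subtracts the weight of every judgment that is violated. In Max-$k$-Corr the partition may have at most $k$ parts.

This paper concerns weighted bipartite graphs. Such an instance is a nonzero matrix $A\in\mathbb R^{n\times m}$, whose positive entries indicate similarity and whose negative entries indicate dissimilarity. The optimum with at most $r$ clusters is
$$\mathrm{OPT}_r(A)\triangleq\max_{x\in[r]^n,\;y\in[r]^m}\ \sum_{i,j}A_{i,j}\big(2\cdot\mathbf 1[x_i=y_j]-1\big).$$
Throughout, $k,r\in\{2,3,\dots,\infty\}$, and $\infty$ corresponds to MaxCorr.

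Charikar and Wirth [6] turn an $\alpha$-approximation for $\mathrm{OPT}_2$ into an $\alpha/(2+\alpha)$-approximation for MaxCorr, which gives 0.219 on bipartite graphs. Katzelnick and Schwartz [13] reached 0.254 (0.2551 after tuning a parameter) by extending Krivine's rounding [16] beyond two clusters. They also gave guarantees for Max-$k$-Corr. In the other direction, they exhibit a 4-cycle on which the optimum is about $0.626$ times the value of their relaxation. We know of no stronger published gap for bipartite MaxCorr.

#### The Inequality and Its Constants

Put $\lambda_k\triangleq 1-2/k$, with $\lambda_\infty=1$. The relaxation of [13] maximizes
$$\sum_{i,j}A_{i,j}\big((1+\lambda_k)\langle \mathbf u_i,\mathbf v_j\rangle-\lambda_k\big)\tag{1}$$
over unit vectors, every two of which have inner product at least $-1/(k-1)$. Call its value $\mathrm{SDP}_k(A)$, and let
$$\alpha_{k,r}\triangleq\sup_{A\ne0}\ \frac{\mathrm{SDP}_k(A)}{\mathrm{OPT}_r(A)}.$$
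Thus $1/\alpha_{k,r}$ is the largest fraction of the relaxation that a rounding into $r$ clusters can guarantee, regardless of running time. The large-domain Grothendieck constants of [13] are $\alpha_k=\alpha_{k,k}$, and $\alpha_2$ is Grothendieck's constant $K_G$ [10]. The bounds above place $\alpha_\infty$ between $1.59$ and $3.94$.

#### The Positive Orthant

For $k=\infty$ the relaxation requires nonnegative inner products, a condition that [13] also describes as lying in the positive orthant. For five or more vectors the second condition is strictly stronger, even up to isometry [2]. It says that the Gram matrix is *completely positive*, which is NP-hard to test [8]. The Gram matrix of a clustering is completely positive, so one might expect a better constant in the orthant.

We consider an even smaller family. Let $\mathrm{SET}_k(A)$ be the supremum of (1) when every vector has the form $\mathbf 1_S/\sqrt{|S|}$ for a finite nonempty set $S$. At the other extreme, let $\mathrm{VEC}_k(A)$ be the maximum of (1) over all unit vectors. Then
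$$\mathrm{SET}_k(A)\le \mathrm{SDP}_k(A)\le \mathrm{VEC}_k(A).$$

### 1.1 Our Results

On a given matrix these three values can be far apart. Our main result is that their worst cases coincide.

▶ **Theorem 1.** *For all $k$ and $r$,*
$$\sup_{A\neq0}\frac{\mathrm{SET}_k(A)}{\mathrm{OPT}_r(A)}=\alpha_{k,r}=\sup_{A\neq0}\frac{\mathrm{VEC}_k(A)}{\mathrm{OPT}_r(A)}.$$

We point out three consequences. First, the case $k=r=2$ concerns the classical inequality, and appears to be new: the smallest $K$ for which
$$\sum_{i,j}A_{i,j}\frac{|S_i\cap S'_j|}{\sqrt{|S_i||S'_j|}}\ \le\ K\max_{x_i,y_j\in\{\pm1\}}\sum_{i,j}A_{i,j}x_iy_j$$
holds for all matrices and all finite nonempty sets is $K_G$. Second, the completely positive relaxation of bipartite MaxCorr has the same integrality gap as the semi-definite one. Third, when proving lower bounds we may ignore the constraints on inner products. This leads to the next three theorems.

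▶ **Theorem 2.** *For every $k$, $\alpha_{k,2}=(1+\lambda_k)K_G+\lambda_k$. In particular, $\alpha_{\infty,2}=2K_G+1$.*

▶ **Theorem 3.** *For all $k$ and $r$, $\alpha_{k,r}\ge\max\{3-4/k,\ (1+\lambda_k)K_G-\lambda_k\}$. In particular, $\alpha_\infty\ge3$.*

▶ **Theorem 4.** *$\alpha_{\infty,3}>3.022$, and hence $1/\alpha_{\infty,3}<0.331$.*

Under the Unique Games Conjecture [14], a proof of which was recently announced [19], these limits extend to algorithms that do not use the relaxation.

▶ **Theorem 5.** *Assume the Unique Games Conjecture. For all $k,r$ and $\varepsilon>0$, it is NP-hard to find, given $A$, a clustering with at most $r$ clusters and value at least $(1/\alpha_{k,r}+\varepsilon)\,\mathrm{OPT}_k(A)$.*

On a bipartite graph the algorithm of Charikar and Wirth needs only two clusters, since its all-singletons solution has the same value as separating the two sides. Combined with the $1/(K_G+\varepsilon)$-approximation for $\mathrm{OPT}_2$ of Raghavendra and Steurer [21], it approaches $1/(2K_G+1)$. By Theorems 2 and 5, this is the approximation threshold for two-cluster outputs under the conjecture. So the barrier that [13] identified for one technique holds for every two-cluster algorithm, and their third cluster is necessary.

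Table 1 lists numerical values, using the computer-assisted bound $K_G\ge1.773$ of [11]. We do not determine $\alpha_k$ for $k\geq3$, and the interval between the last two rows remains open here.

**Table 1** Guarantees and limits for bipartite Max-$k$-Corr. Limits are rounded up.

| $k$ | 3 | 4 | 5 | 6 | 10 | $\infty$ |
|---|---|---|---|---|---|---|
| limit with two clusters (Theorem 2) | 0.371 | 0.317 | 0.291 | 0.277 | 0.251 | 0.220 |
| guarantee of [13] | 0.397 | 0.348 | 0.32 | 0.309 | 0.285 | 0.254 |
| limit with any number of clusters (Theorem 3) | 0.493 | 0.464 | 0.448 | 0.429 | 0.385 | 1/3 |

### 1.2 Our Techniques

Following Raghavendra and Steurer [21], we first convert a gap instance into a game on Gaussian space, whose fractional solution sends a point $X\in\mathbb R^N$ to roughly $X/\sqrt N$. To enter the orthant we replace $X$ by a sparse random subset of $[N]$. The normalized indicator of such a set is nearly centered, so the fractional value survives.

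The difficulty is that sparse sets admit clusterings with no Gaussian counterpart. For example, label each set by its least element, as in min-wise hashing [5]. As the density tends to zero, this clustering has Fourier weight at least $1/2-o(1)$ at degree one. A Gaussian partition has at most $9/(8\pi)$ [20]. All influences in the example are small, but not small enough *relative to the density* for the invariance principle to apply.

We overcome this by using many widely separated densities at once, in an instance that sees only the average of the Fourier coefficients over the densities. At each density, a clustering splits into a Gaussian-like part and a part that involves a few influential coordinates. At much smaller densities those coordinates almost never belong to the set. The non-Gaussian parts are therefore nearly orthogonal to each other, and their average is negligible.

Once Theorem 1 is available, the bound $\alpha_\infty\ge3$ comes from a single edge, and Theorem 2 from changing the signs of rows and columns. Theorem 4 requires a direct Gaussian estimate.

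### 1.3 Related Work

Davie [7] and Reeds [23] showed that $K_G\ge1.6769$, and Theorem 4 analyzes their operator on partitions into three parts. Saha et al. [24] raised the bound to $6\pi/11$, and Heilman, Jones and Malavolta [11] proved $1.773\le K_G\le1.7799$. For two clusters, the games of Section 2 are the Hermite projection games of [21, 12]. Lemma 7 and the reduction in Appendix A adapt [21], where the case $k=r=2$ of Theorem 5 is proved. Khot and Naor [15] studied the degree-one weight of Gaussian partitions and found its maximum for three parts.

Neyshabur, Makarychev and Srebro [18] compare bipartite clusterings with the max-norm ball. A factor of 3 appears there too, as the largest max-norm of a clustering matrix, but their relaxation has no sign constraints. García-Soriano and Miyauchi [9] give a Gaussian gap instance and Unique Games hardness for the MaxAgree objective. They rely on the strong gaps of [22], which satisfy all valid local constraints. Complete positivity is a global constraint, and those results do not address it. Finally, vectors spread over many scales are known to separate the discrepancy of a matrix from its singular values [4, 3], and our fractional solution is in the same spirit.

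## 2 From Relaxations to Gaussian Games

Write $\Sigma(A)$ for the sum of the entries of $A$. Placing the two sides together or apart shows that $|\Sigma(A)|\le \mathrm{OPT}_2(A)$. By (1),
$$\mathrm{VEC}_k(A)=(1+\lambda_k)\mathrm{VEC}_2(A)-\lambda_k\Sigma(A).\tag{2}$$
A standard merging argument lets us work with finitely many clusters.

▶ **Lemma 6.** *For finite $r$, $\mathrm{OPT}_r(A)\le \mathrm{OPT}_\infty(A)\le\frac{r+1}{r-1}\mathrm{OPT}_r(A)$.*

**Proof.** Give each cluster of an optimal clustering an independent uniform label in $[r]$. The expected value is $(1-\frac1r)\mathrm{OPT}_\infty(A)+\frac1r\Sigma(A)$. This is at most $\mathrm{OPT}_r(A)$, and $\Sigma(A)\ge-\mathrm{OPT}_r(A)$. ◀

For the rest of this section $r$ is finite, and $\Delta_r\subset\mathbb R^r$ is the probability simplex. We identify labels with its vertices $e_1,\dots,e_r$.

A *game* is a sequence $q=(q_d)_{d\ge0}$ in $[-1,1]$. For $F:\mathbb R^N\to\mathbb R^r$ square integrable under the standard Gaussian measure, let $F^{=d}$ be its Hermite component of degree $d$. Define
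$$\mathrm{val}(F,G)\triangleq2\sum_{d\ge0}q_d\,\mathbb E\langle F^{=d},G^{=d}\rangle-q_0 .$$
The integral and fractional values of the game are
$$\Gamma_r(q)\triangleq\sup_N\ \sup_{F,G:\mathbb R^N\to\Delta_r}\mathrm{val}(F,G),\qquad L_k(q)\triangleq(1+\lambda_k)q_1-\lambda_kq_0 .$$
Constant functions show that $\Gamma_r(q)\ge0$. For functions of $L_2$ norm at most 1, Cauchy–Schwarz gives $|\mathrm{val}|\le3$ and
$$|\mathrm{val}(F,G)-\mathrm{val}(F',G')|\le2\|F-F'\|+2\|G-G'\|.\tag{3}$$

▶ **Lemma 7.** *If $\sum_{i,j}|A_{i,j}|=1$, then there is a game $q$ with $L_k(q)=\mathrm{VEC}_k(A)$ and $\Gamma_r(q)\le \mathrm{OPT}_r(A)$.*

**Proof.** Take unit vectors attaining $\mathrm{VEC}_k(A)$. Set $q_0=\Sigma(A)$ and $q_d=\sum_{i,j}A_{i,j}\langle\mathbf u_i,\mathbf v_j\rangle^d$ for $d\ge1$. The first claim is immediate.

Given $F,G:\mathbb R^N\to\Delta_r$, let $Z$ be a matrix with $N$ rows and independent standard Gaussian entries. Conditionally on $Z$, draw labels $x_i\sim F(Z\mathbf u_i)$ and $y_j\sim G(Z\mathbf v_j)$ independently. Then
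$$\Pr[x_i=y_j]=\sum_d\langle\mathbf u_i,\mathbf v_j\rangle^d\,\mathbb E\langle F^{=d},G^{=d}\rangle,$$
so this clustering has expected value $\mathrm{val}(F,G)$. ◀

Next we recall how functions on finite product spaces are moved to Gaussian space. Let $\Omega$ be a finite probability space with full support and orthonormal basis $\chi_0=1,\chi_1,\dots,\chi_{|\Omega|-1}$. For a multi-index $\sigma$, let $\chi_\sigma(x)=\prod_{p=1}^N\chi_{\sigma_p}(x_p)$, and let $|\sigma|$ count the nonzero entries of $\sigma$. A function $f:\Omega^N\to\mathbb R^r$ has coefficients $\hat f(\sigma)=\mathbb E[f\chi_\sigma]\in\mathbb R^r$.

We identify an array $a=(a(\sigma))_\sigma$ with the polynomial
$$\sum_\sigma a(\sigma)\prod_{p:\,\sigma_p\ne0}X_{p,\sigma_p}$$
in independent standard Gaussians. This preserves inner products and degrees, so
$$\mathrm{val}(a,b)=2\sum_\sigma q_{|\sigma|}\langle a(\sigma),b(\sigma)\rangle-q_0.$$

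For $0<\rho<1$, the noise operator $T_\rho$ multiplies $a(\sigma)$ by $\rho^{|\sigma|}$. On $\Omega^N$ it is an averaging operator, so it preserves $\Delta_r$-valued functions. The influence of coordinate $p$ is $\mathrm{Inf}_p(a)=\sum_{\sigma:\sigma_p\neq0}\|a(\sigma)\|^2$. If $f$ is $\Delta_r$-valued then $\|\hat f\|\le1$, and so
$$\sum_p\mathrm{Inf}_p(T_\rho\hat f)\le\max_d d\rho^{2d}\le R\triangleq\frac1{1-\rho^2}.\tag{4}$$

Call an array *$\eta$-Gaussian* if its polynomial is within $L_2$ distance $\eta$ of a $\Delta_r$-valued function. Such arrays form a convex set. By (3),
$$\mathrm{val}(a,b)\le\Gamma_r(q)+4\eta\quad\text{whenever $a,b$ are $\eta$-Gaussian and }\|a\|,\|b\|\le1.\tag{5}$$

▶ **Lemma 8.** *For all $\Omega,r,\rho$ and $\eta>0$ there is $\tau=\tau(\Omega,r,\rho,\eta)>0$ with the following property, for every $N$. If $h:\Omega^N\to\Delta_r$ has all influences at most $\tau$, then $T_\rho\hat h$ is $\eta$-Gaussian.*

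**Proof.** We use the invariance principle of Mossel, O'Donnell and Oleszkiewicz [17, Theorem 3.20] in the following form. If $h':\Omega^N\to[0,1]$ has all influences at most $\tau$, then the Gaussian polynomial $P=T_\rho\hat h'$ satisfies $\mathbb E\,\mathrm{dist}(P,[0,1])^2\le\xi(\tau)$. Here $\xi$ depends only on $\Omega$ and $\rho$, and $\xi(\tau)\to0$ as $\tau\to0$.

Apply this to each coordinate of $h$. The coordinates of the polynomial $T_\rho\hat h$ sum to 1 identically. If $y\in\mathbb R^r$ has sum 1, with positive and negative parts $y_+$ and $y_-$, then $y$ is at $\ell_1$ distance $2\|y_-\|_1$ from $y_+/\|y_+\|_1\in\Delta_r$. It therefore suffices that $4r^2\xi(\tau)\le\eta^2$. ◀

## 3 Gap Instances in the Positive Orthant

In this section we prove Theorem 1. We first show that an average over many densities is Gaussian with no assumption on influences. We then build an instance that depends only on this average.

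### 3.1 Averaging over Densities

Fix a finite $r$ and $\rho,\eta\in(0,1)$, and let $M=\lceil2/\eta^2\rceil$. For a density $\delta_s$, let $\Omega_s$ be $\{0,1\}$ with $\Pr[1]=\delta_s$ and basis function
$$\chi_1(x)=\frac{x-\delta_s}{\sqrt{\delta_s(1-\delta_s)}}.$$
Choose $\delta_1\ge\dots\ge\delta_M$ recursively:
$$\delta_1=\frac{\eta^2}4,\qquad\tau_s=\tau(\Omega_s,r,\rho,\eta),\qquad\delta_{s+1}=\min\Big\{\delta_s,\ \frac{\tau_s}{2RM^2}\Big\}.$$
None of these numbers depends on $N$. For each $s$ the multi-indices are the subsets $I\subseteq[N]$, so arrays coming from different densities lie in the same space.

▶ **Lemma 9.** *For every $N$ and all functions $f_s:\Omega_s^N\to\Delta_r$, $s\in[M]$, the array $T_\rho^2\big(\frac1M\sum_s\hat f_s\big)$ is $2\eta$-Gaussian.*

**Proof.** Let $H_s=\{p:\mathrm{Inf}_p(T_\rho\hat f_s)>\tau_s\}$. By (4), $|H_s|\le R/\tau_s$. Write
$$T_\rho\hat f_s=b_s+c_s,$$
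where $b_s$ keeps the coefficients with $I\cap H_s=\emptyset$ and $c_s$ keeps the others.

The array $b_s$ belongs to the function obtained by averaging $T_\rho f_s$ over the coordinates in $H_s$. That function is $\Delta_r$-valued, and its influences are at most $\tau_s$. By Lemma 8 each $T_\rho b_s$ is $\eta$-Gaussian, and by convexity so is $\frac1M\sum_sT_\rho b_s$.

It remains to bound the average of the $c_s$. The squared diameter of $\Delta_r$ is 2, so for all $t$ and $p$,
$$\mathrm{Inf}_p(\hat f_t)=\delta_t(1-\delta_t)\,\mathbb E\big\|f_t(x^{p\to1})-f_t(x^{p\to0})\big\|^2\le2\delta_t .$$
Let $s<t$. The array $c_s$ has norm at most 1 and is supported on sets that meet $H_s$. Also $\|c_t(I)\|\le\|\hat f_t(I)\|$ for every $I$. Hence
$$|\langle c_s,c_t\rangle|\le\Big(\sum_{p\in H_s}\mathrm{Inf}_p(\hat f_t)\Big)^{1/2}\le\Big(\frac{2R\delta_t}{\tau_s}\Big)^{1/2}\le\frac1M .$$
It follows that $\|\frac1M\sum_sc_s\|^2\le2/M\le\eta^2$. Since $T_\rho$ is a contraction, the lemma follows. ◀

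### 3.2 The Instance

▶ **Lemma 10.** *For every game $q$, finite $r$ and $\varepsilon>0$, there is a matrix $B$ such that $\mathrm{OPT}_r(B)\le\Gamma_r(q)+\varepsilon$ and, for all $k$, $\mathrm{SET}_k(B)\ge L_k(q)-\varepsilon$.*

**Proof.** Choose $\rho,\eta\in(0,1)$ with $2(1-\rho^4)+8\eta\le\varepsilon$, and take the densities of Section 3.1. Both the rows and the columns of $B$ are indexed by the pairs $w=(s,S)$ with $s\in[M]$ and $S\subseteq[N]$, where $N$ is chosen last. Set
$$\mu(s,S)=\frac1M\,\delta_s^{|S|}(1-\delta_s)^{N-|S|},\qquad\psi_I(s,S)=\prod_{p\in I}\frac{\mathbf 1[p\in S]-\delta_s}{\sqrt{\delta_s(1-\delta_s)}} .$$
The functions $\psi_I$ are orthonormal in $L_2(\mu)$. Define
$$B_{w,w'}=\mu(w)\mu(w')\sum_{I\subseteq[N]}q_{|I|}\,\rho^{4|I|}\,\psi_I(w)\psi_I(w').$$
For vector-valued maps $f,g$, write $\bar f(I)=\mathbb E_\mu[f\psi_I]$. Then
$$\mathcal B(f,g)\triangleq\sum_{w,w'}B_{w,w'}\langle f(w),g(w')\rangle=\sum_Iq_{|I|}\rho^{4|I|}\langle\bar f(I),\bar g(I)\rangle .$$
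In particular $\Sigma(B)=q_0$. By Bessel's inequality, $|\mathcal B(f,g)|\le\|f\|\,\|g\|$, with norms in $L_2(\mu)$.

*Clusterings.* A clustering is a pair of maps $f,g$ into $\{e_1,\dots,e_r\}$. Its value is
$$2\mathcal B(f,g)-q_0=\mathrm{val}(T_\rho^2\bar f,\,T_\rho^2\bar g).$$
Here $\bar f=\frac1M\sum_s\hat f_s$ with $f_s=f(s,\cdot)$, and likewise for $g$. By Lemma 9 and (5), the value is at most $\Gamma_r(q)+8\eta$.

*The fractional solution.* On both sides use $U(s,S)=\mathbf 1_S/\sqrt{|S|}$, with $U(s,\emptyset)=\mathbf 1_{\{1\}}$. We compare $U$ with
$$Y(w)=N^{-1/2}\big(\psi_{\{1\}}(w),\dots,\psi_{\{N\}}(w)\big),$$
which satisfies $\|Y\|=1$ and $\mathcal B(Y,Y)=\rho^4q_1$. For $S\ne\emptyset$,
$$\langle U(s,S),Y(s,S)\rangle=\sqrt{1-\delta_s}\,\sqrt{\frac{|S|}{\delta_sN}},$$
and for $S=\emptyset$ the inner product is $O(N^{-1/2})$. Given $s$, the ratio $|S|/(\delta_sN)$ tends to 1 in $L_2$ as $N\to\infty$. Consequently,
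$$\lim_{N\to\infty}\|U-Y\|^2=\frac1M\sum_s\big(2-2\sqrt{1-\delta_s}\big)\le2\delta_1<\eta^2 .$$
Fix $N$ with $\|U-Y\|\le\eta$. Then $\mathcal B(U,U)\ge\rho^4q_1-2\eta$, and so
$$\mathrm{SET}_k(B)\ge(1+\lambda_k)(\rho^4q_1-2\eta)-\lambda_kq_0\ge L_k(q)-2(1-\rho^4)-4\eta .$$
This is at least $L_k(q)-\varepsilon$. ◀

**Proof of Theorem 1.** Since $\mathrm{SET}_k\le\mathrm{SDP}_k\le\mathrm{VEC}_k$, it suffices to show that the first supremum is at least the last.

Let $r$ be finite, and scale a given $A\ne0$ so that $\sum|A_{i,j}|=1$. By (2), $\mathrm{VEC}_k(A)\ge\mathrm{OPT}_2(A)>0$. For small $\varepsilon$, Lemmas 7 and 10 give a nonzero $B$ with
$$\frac{\mathrm{SET}_k(B)}{\mathrm{OPT}_r(B)}\ge\frac{\mathrm{VEC}_k(A)-\varepsilon}{\mathrm{OPT}_r(A)+\varepsilon}.$$
Letting $\varepsilon\to0$ settles finite $r$. By Lemma 6, each supremum for $r=\infty$ is the limit of the corresponding suprema for finite $r$. ◀

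## 4 The Effect of the Number of Clusters

By Theorem 1 we may now use $\mathrm{VEC}_k$ in place of $\mathrm{SDP}_k$. This makes the familiar operation of switching available: negating a row or a column changes neither $\mathrm{OPT}_2$ nor $\mathrm{VEC}_2$.

Fix $\varepsilon>0$ and a matrix $A$ with $\mathrm{OPT}_2(A)=1$ and $\mathrm{VEC}_2(A)\ge K_G-\varepsilon$. Let $x_i,y_j\in\{\pm1\}$ be optimal signs, and put $A^*_{i,j}=x_iy_jA_{i,j}$. Then
$$\mathrm{OPT}_2(\pm A^*)=1,\qquad \mathrm{VEC}_2(\pm A^*)\ge K_G-\varepsilon,\qquad\Sigma(\pm A^*)=\pm1 .$$

### 4.1 Two Clusters – The Exact Constant

**Proof of Theorem 2.** By (2) and Grothendieck's inequality, every matrix satisfies $\mathrm{VEC}_k\le\big((1+\lambda_k)K_G+\lambda_k\big)\mathrm{OPT}_2$. Conversely, (2) gives $\mathrm{VEC}_k(-A^*)\ge(1+\lambda_k)(K_G-\varepsilon)+\lambda_k$. ◀

### 4.2 Any Number of Clusters

**Proof of Theorem 3.** The $1\times1$ matrix $(-1)$ has optimum 1. Two antipodal vectors give (1) the value $1+2\lambda_k=3-4/k$, which proves the first bound.

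For the second, take any clustering of $A^*$, and let $\omega$ be the sum of the entries inside its clusters. Assigning independent random signs to the clusters yields a two-cluster solution of expected value $\omega$, so $\omega\le1$. The original clustering therefore has value $2\omega-\Sigma(A^*)\le1$. Hence $\mathrm{OPT}_r(A^*)=1$ for every $r$, whereas $\mathrm{VEC}_k(A^*)\ge(1+\lambda_k)(K_G-\varepsilon)-\lambda_k$. ◀

Antipodal vectors are infeasible for $\mathrm{SDP}_k$ when $k\ge3$. The feasible examples behind the first bound are the matrices of Lemma 10 with $q_d=(-1)^{d+1}$.

### 4.3 Three Clusters – Below One Third

Let $\theta=1/6$, and consider the Davie–Reeds game [7, 23], given by $q_1=1-\theta$ and $q_d=-\theta$ for $d\ne1$. Its fractional value is $L_\infty(q)=11/6$. We reduce its integral value to the function
$$h(t)\triangleq\tfrac32\,\mathbb E\max\{t|\gamma|,\theta\}-t^2,$$
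where $\gamma$ is a standard Gaussian.

▶ **Lemma 11.** *$\Gamma_3(q)\le2\sup_{t\ge0}h(t)-\theta$.*

**Proof.** Let $F,G:\mathbb R^N\to\Delta_3$. Put $a_i=\mathbb E[F_i(X)X]$, $b_i=\mathbb E[G_i(X)X]$ and $D=1-\mathbb E\langle F,G\rangle$. Then $\mathrm{val}(F,G)=2\Phi-\theta$, where
$$\Phi=\sum_i\langle a_i,b_i\rangle+\theta D .$$
Let $m_i=(a_i+b_i)/2$ and $Z_i=\langle m_i,X\rangle$. We have $\langle a_i,b_i\rangle\le\|m_i\|^2$ and $\mathbb E\langle F+G,Z\rangle=2\sum_i\|m_i\|^2$. Therefore
$$\Phi\le\mathbb E\big[\langle F+G,Z\rangle+\theta(1-\langle F,G\rangle)\big]-\sum_i\|m_i\|^2\le\mathbb E\,\Psi(Z)-\sum_i\|m_i\|^2,$$
where $\Psi(z)=\max_{i,j}\big(z_i+z_j+\theta\,\mathbf 1[i\ne j]\big)$. The last step holds because the integrand is affine in each of $F$ and $G$.

If $z_1\ge z_2\ge z_3$, then
$$\Psi(z)=z_1+z_2+\max\{z_1-z_2,\theta\},\qquad\Psi(-z)=-z_2-z_3+\max\{z_2-z_3,\theta\}.$$
Thus $\Psi(z)+\Psi(-z)\le\sum_{i<j}\max\{|z_i-z_j|,\theta\}$ for every $z$.

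Let $t_{ij}=\|m_i-m_j\|$. Since $\sum_im_i=0$, we have $\sum_i\|m_i\|^2=\frac13\sum_{i<j}t_{ij}^2$. As $Z$ and $-Z$ have the same distribution, we conclude that $\Phi\le\frac13\sum_{i<j}h(t_{ij})$. ◀

▶ **Lemma 12.** *$h(t)\le0.3866$ for all $t\ge0$.*

**Proof.** Let $\nu=\mathbb E|\gamma|=\sqrt{2/\pi}$, so that $\frac32\nu<1.1969$. For $t\le0.1$ we have $h(t)\le\frac32(\nu t+\theta)<0.37$.

Let $t>0.1$. The density of $t|\gamma|$ is at most $\nu/t$, so
$$\mathbb E\max\{t|\gamma|,\theta\}=\nu t+\mathbb E(\theta-t|\gamma|)_+\le\nu\Big(t+\frac1{72t}\Big).$$
It follows that
$$t\,\big(0.3866-h(t)\big)\ \ge\ t^3-1.1969\,t^2+0.3866\,t-0.01663\ \ge\ (t-0.0507)(t-0.5731)^2\ \ge\ 0 .$$
For the middle step, the product expands to $t^3-1.1969\,t^2+0.38655595\,t-0.016652\ldots$ ◀

**Proof of Theorem 4.** By Lemmas 11 and 12, $\Gamma_3(q)\le0.7732-1/6=3.6392/6$. Lemma 10 now gives $\alpha_{\infty,3}\ge11/3.6392>3.022$. ◀

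## A Hardness of Approximation

A unique game is a distribution on triples $(v,w,\pi)$, where $v\in V$ and $w\in W$ lie on the two sides of a bipartite graph and $\pi$ is a permutation of $[N]$. A labeling $\Lambda$ satisfies the triple if $\pi(\Lambda(v))=\Lambda(w)$. The Unique Games Conjecture states that for every $\zeta>0$ there is an $N$ for which it is NP-hard to distinguish value at least $1-\zeta$ from value at most $\zeta$.

▶ **Lemma 13.** *Assume the Unique Games Conjecture. For every game $q$, finite $k,r$ and $\varepsilon>0$, it is NP-hard to distinguish matrices $C$ with $\mathrm{OPT}_k(C)\ge L_k(q)-\varepsilon$ from those with $\mathrm{OPT}_r(C)\le\Gamma_r(q)+\varepsilon$.*

**Proof.** A small uniform perturbation of $q$ changes $L_k$ and $\Gamma_r$ only slightly, so we may assume that $q$ is rational. Choose a rational $\rho\in(0,1)$ and $\eta>0$ with $2(1-\rho^4)+7\eta\le\varepsilon$. Let $\Omega=[k]$ with the uniform measure, take $\tau$ from Lemma 8, and fix $\zeta<\min\{\eta,\ \eta\tau^2/(8R)\}$.

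The rows and columns of $C$ are indexed by $W\times[k]^N$. For a vector-valued map $f=(f_w)_{w\in W}$ and $v\in V$, put
$$f_v(x)=\mathbb E\big[f_w(x\circ\pi^{-1})\,\big|\,v\big].$$
Let $C$ be the matrix of the bilinear form $\mathbb E_v\,\mathbb E_{x,y}\big[\kappa(x,y)\langle f_v(x),g_v(y)\rangle\big]$, where $x,y\in[k]^N$ are independent and uniform, and
$$\kappa(x,y)=\sum_\sigma q_{|\sigma|}\rho^{4|\sigma|}\chi_\sigma(x)\chi_\sigma(y)=\sum_{I\subseteq[N]}q_{|I|}\rho^{4|I|}\prod_{p\in I}\big(k\,\mathbf 1[x_p=y_p]-1\big).$$
Since $N$ is constant, $C$ can be computed in polynomial time. We have $\Sigma(C)=q_0$, and a clustering $(f,g)$ has value $\mathbb E_v\,\mathrm{val}(T_\rho^2\hat f_v,T_\rho^2\hat g_v)$.

*Completeness.* Suppose $\Lambda$ has value at least $1-\zeta$. Use the $k$ clusters $f_w(x)=g_w(x)=e_{x_{\Lambda(w)}}$. The function $f^*_v(x)=e_{x_{\Lambda(v)}}$ has squared norm $1/k$ at degree zero and $1-1/k$ at degree one. Moreover, $\mathbb E_v\|f_v-f_v^*\|\le\sqrt2\,\zeta$. By (3), the value is at least
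$$(1+\lambda_k)\rho^4q_1-\lambda_kq_0-4\sqrt2\,\zeta\ \ge\ L_k(q)-\varepsilon .$$

*Soundness.* Suppose a clustering with at most $r$ clusters has value above $\Gamma_r(q)+7\eta$. Call $v$ *influential* if $T_\rho\hat f_v$ or $T_\rho\hat g_v$ has an influence above $\tau$. An influential $v$ contributes at most 3. By Lemma 8 and (5), any other $v$ contributes at most $\Gamma_r(q)+4\eta$. So $v$ is influential with probability above $\eta$.

Without loss of generality, with probability above $\eta/2$ the array $T_\rho\hat f_v$ has a coordinate of influence above $\tau$. For these $v$, let $\Lambda(v)$ be such a coordinate. By convexity,
$$\mathbb E\big[\mathrm{Inf}_{\pi(\Lambda(v))}(T_\rho\hat f_w)\,\big|\,v\big]>\tau .$$
Influences are at most 1, so this influence is at least $\tau/2$ with conditional probability at least $\tau/2$. By (4), each $T_\rho\hat f_w$ has at most $2R/\tau$ coordinates of influence at least $\tau/2$. Choose $\Lambda(w)$ uniformly among them, and set all remaining labels arbitrarily. The expected value of $\Lambda$ is at least $\frac\eta2\cdot\frac\tau2\cdot\frac\tau{2R}>\zeta$. ◀

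**Proof of Theorem 5.** Let $k$ and $r$ be finite. Choose $A$ with $\sum|A_{i,j}|=1$ and $\mathrm{VEC}_k(A)/\mathrm{OPT}_r(A)$ close to $\alpha_{k,r}$. By Lemmas 7 and 13, for every $\varepsilon'>0$ it is NP-hard to distinguish $\mathrm{OPT}_k(C)\ge\mathrm{VEC}_k(A)-\varepsilon'$ from $\mathrm{OPT}_r(C)\le\mathrm{OPT}_r(A)+\varepsilon'$. For small $\varepsilon'$, an algorithm as in the theorem would distinguish them.

The infinite cases reduce to the finite ones. If $r=\infty$, use a large finite $r'$: by Lemma 6, the bound on $\mathrm{OPT}_{r'}(C)$ holds for $\mathrm{OPT}_\infty(C)$ up to a factor of $(r'+1)/(r'-1)$. If $k=\infty$, use a large finite $k'$: we have $\mathrm{OPT}_\infty(C)\ge\mathrm{OPT}_{k'}(C)$, and $\mathrm{VEC}_{k'}(A)\to\mathrm{VEC}_\infty(A)$ by (2). ◀
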